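# Gaussian Process Bandits with Any Kernel: Near-Optimal Regret with High Probability and on Almost Every Sample Path

Claude

*Autonomous unpublished manuscript*

## Abstract

When the payoff function of a bandit problem is drawn from a Gaussian process (GP), the GP-UCB algorithm has regret $\mathcal O^*(\sqrt{T\gamma_T})$ with high probability, where $\gamma_T$ is the maximum information gain. Sharper bounds are known for particular kernel families. We give an algorithm that attains the best high-probability bound available to any policy, up to polylogarithmic factors in the regret and the failure probability. This holds for every kernel on a finite domain, and for every kernel with Hölder sample paths on a compact domain. We also prove an almost sure form: on almost every sample path where a competing policy meets a prescribed rate with positive probability, our algorithm meets it, up to polylogarithmic factors, with probability one. For one fixed kernel on an interval, our regret is polylogarithmic, while that of GP-UCB is of order at least $\sqrt T$ with constant probability.

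## 1. Introduction

Tuning a controller or locating the warmest sensor in a network means optimizing a function through noisy, costly evaluations. Such a task is often performed once, on one function, so we want a guarantee for the run that actually takes place. Srinivas et al. (2010) gave the standard guarantee of this kind. If the function is drawn from a known GP, then with probability $1-\delta$ the cumulative regret of GP-UCB is $\mathcal O^*(\sqrt{T\gamma_T})$ at all times $T$. Here $\mathcal O^*$ hides logarithmic factors.

The information gain $\gamma_T$ counts everything that could be learned about the function. It ignores which facts matter for optimization, and how much regret each costs to learn. We ask for the best bound that can replace $\sqrt{T\gamma_T}$, kernel by kernel. We show that a greedy experimental design rule attains it up to logarithmic factors, and that it can be estimated by simulation from the prior.

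**Related Work.** Vakili et al. (2021) sharpened the estimates of $\gamma_T$, and Contal & Vayatis (2016) weakened the smoothness assumptions. In the agnostic RKHS setting, Ma & Scarlett (2026) proved a minimax lower bound of order $\sqrt{T\gamma_T/\log T}$ for general kernels. We treat only the GP prior, under which smaller regret is possible.

Rates of order $\mathcal O^*(\sqrt T)$ were obtained by Scarlett (2018) for smooth one-dimensional priors and by Wang et al. (2022) for Brownian motion. The closest improvement of the GP-UCB theorem is due to Iwazaki (2025), who proved such a rate with high probability for Squared Exponential and sufficiently smooth Matérn kernels; see also Takeno & Iwazaki (2026). Zheng (2026) obtained nearly tight expected regret for Squared Exponential kernels and Matérn kernels with $\nu>2$. These proofs use the geometry of particular sample paths. We know of no earlier high-probability bound that is nearly tight for every kernel.

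Comparison with the best policy for a given prior was studied by Guha & Munagala (2014) and Sellke & Valiant (2026), for independent arms and the expected number of mistakes. Lattimore & Szepesvári (2017) showed that optimistic rules can neglect informative actions. Our selection rule trades information against cost, as do those of Golovin et al. (2010) and Russo & Van Roy (2018). Our proofs adapt the revealment argument of Schramm & Steif (2010), the resampling idea of O'Donnell et al. (2005), and the Gaussian anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015).

**Summary.** We prove the following.

- One algorithm attains the optimal high-probability regret up to polylogarithmic factors, at all horizons simultaneously (Theorem 1).
- Given any bound that some policy satisfies at all times, the algorithm satisfies it up to polylogarithmic factors, with only a constant factor lost in the failure probability (Theorem 2).
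- The comparison of rates holds on almost every individual sample path (Theorem 3).
- These guarantees fail for GP-UCB, and no bound on expected regret can yield them (Theorem 4).

Our logarithmic factors are large. For the smooth kernels above, the specialized analyses give better ones.

## 2. Problem Statement and Background

In round $t$, a policy selects $x_t\in D$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. Policies may be randomized and may depend on the kernel in any way.

**Regret.** The cumulative regret is $R_T=\sum_{t\le T}(\max_D f-f(x_t))$. We reserve $R_T$ for our algorithm and write $R_T^\pi$ for a competing policy $\pi$. Our benchmark is
$$Q_T(\delta)=\inf\big\{r\ge1:\ \Pr\{R_T^\pi>r\}\le\delta\text{ for some policy }\pi\big\}.$$
It is nondecreasing in $T$ and nonincreasing in $\delta$. The policy in this definition may be tailored to both.

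### 2.1. Gaussian Processes and Discretization

Let $f\sim GP(0,k)$ with $k(x,x)\le1$, on a finite domain or with continuous paths on a compact one. After $t$ rounds the posterior is a GP with mean $\mu_t$ and covariance $k_t$. We write $s_t(x,x')$ for the posterior standard deviation of $f(x)-f(x')$. Fix $\delta\in(0,1)$.

**Assumption 1.** There are finite sets $D_1\subset D_2\subset\dots\subset D$ and measurable maps $[\cdot]_j:D\to D_j$ such that $\omega_j=\sup_x|f(x)-f([x]_j)|$ satisfies $\mathbb E\,\omega_j\le\min\{1,\sigma\}\,\delta e^{-10j}$.

Our logarithmic factors are powers of
$$\ell_T=\log\big(2T\,|D_{\lceil\log_2 2T\rceil}|/\delta\big).$$
For finite $D$, take $D_j=D$. If $D\subset\mathbb R^d$ and $f$ is Hölder continuous with an integrable Hölder constant, nested nets give $\ell_T=\mathcal O(\log(2T/\delta))$. This covers Theorems 1 and 2 of Srinivas et al. (2010), and all Matérn kernels.

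### 2.2. Information Gain

The maximum information gain is $\gamma_T=\max_A\frac12\log|I+\sigma^{-2}K_A|$, where $K_A$ is the kernel matrix of a list $A$ of $T$ points. For finite $D$, Srinivas et al. (2010) prove that GP-UCB satisfies
$$\Pr\big\{R_T^{\rm UCB}\le\sqrt{C_1T\beta_T\gamma_T}\ \ \forall T\ge1\big\}\ge1-\delta,\tag{1}$$
with $\beta_T=2\log(|D|T^2\pi^2/6\delta)$ and $C_1=8/\log(1+\sigma^{-2})$. They prove a similar bound on compact convex domains. In both cases it follows that $Q_T(\delta)=\mathcal O^*(\sqrt{T\gamma_T})$.

## 3. GP-BD Algorithm

The algorithm, *budgeted design* (GP-BD), works in phases. It uses deterministic budgets $1\le b_1\le b_2\le\cdots$. Phase $j$ aims to learn whatever a policy with regret $b_j$ could learn in $2^j$ rounds. Put
$$\varepsilon_j=2^{-j}b_j,\qquad L_j=\lceil C_0\log(2^j|D_j|/\delta)\rceil,$$
where $C_0$ is a large constant depending only on $\sigma$.

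Within phase $j$, let $x^*$ maximize $f$ over $D_j$, with ties broken by a fixed order, and let $\Delta(x)=f(x^*)-f(x)$. The following quantities are computed under the current posterior, and $p$ denotes the posterior law of $x^*$.

**Cost.** Let $m(x)$ be the $3/4$-quantile of $\Delta(x)$. Let $m^{(j-1)}(x)$ be the value recorded in the previous phase, or $\infty$ if there is none. The cost of a query is
$$c(x)=\varepsilon_j+\min\{m(x),m^{(j-1)}(x)\}.$$

**Gain.** For $z\in D_j$ and $\tau\in\Lambda=\{2^i\varepsilon_j:0\le i<L_j\}$, define, with $0/0=0$,
$$V_{z,\tau}=\frac1\tau\,\mathbb E\big[s_t(x^*,z);\ \tau<\Delta(z)\le2\tau\big],$$
$$J_{z,\tau}(x)=\frac1\tau\,\mathbb E\Big[\frac{(k_t(x,x^*)-k_t(x,z))^2}{(1+\sigma^2)\,s_t(x^*,z)};\ \tau<\Delta(z)\le2\tau\Big].$$
The first quantity measures the uncertainty in comparing $z$ with the maximizer, in the scenarios where $z$ loses by about $\tau$. A query at $x$ reduces it by at least $J_{z,\tau}(x)/2$ in expectation. The gain of $x$ is
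$$G(x)=\sum_z p(z)\sum_{\tau\in\Lambda}g_{z,\tau}(x),\qquad g_{z,\tau}(x)=\frac{J_{z,\tau}(x)}{e^{-L_j}+V_{z,\tau}}.$$
Dividing by $V_{z,\tau}$ gives unlikely scenarios as much weight as likely ones. This is what keeps the dependence on $1/\delta$ polylogarithmic. We call the posterior *stable* if
$$G(x)\le L_j^{-70}\,c(x)/b_j\quad\text{for all }x\in D_j.$$

Fix points $d_j\in D_j$ such that every point of $\bigcup_jD_j$ occurs infinitely often among them.

---

**Algorithm 1** GP-BD, phase $j=1,2,\dots$, lasting $2^jL_j^{74}$ rounds.

1. Query $d_j$ once.
2. *Explore.* While rounds remain and the posterior is not stable, query a maximizer of $G(x)/c(x)$ over $D_j$.
3. Record $m^{(j)}=m$ and choose $z_j\in\operatorname{argmin}_{D_j}m^{(j)}$.
4. *Exploit.* Query $z_j$ for the rest of the phase.

---

Phase $j$ is *sound* if $\Delta(z_j)\le L_j^{22}\varepsilon_j$. The *calibrated budgets* are defined recursively from $b_0=1$. We let $b_j$ be the first of $b_{j-1},2b_{j-1},4b_{j-1},\dots$ for which the prior probability that phase $j$ is unsound is at most $\delta/j^2$.

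We analyze the algorithm with exact expectations. The proofs allow $m$ to lie anywhere between the $3/4$- and $7/8$-quantiles, and leave constant-factor slack in the stability and calibration tests. For fixed $\sigma$, these quantities can therefore be estimated by simulation in time polynomial in $2^j$, $|D_j|$ and $1/\delta$.

## 4. Regret Bounds

Assumption 1 is in force throughout. We write $C$ for universal constants and $C_\sigma$ for constants depending only on $\sigma$. All proofs are in the Appendix, and we have not tried to reduce the exponents.

**Bounds with High Probability.**

**Theorem 1** *Let $\delta_T=\delta/(200\log_2^2(2T))$. GP-BD with calibrated budgets satisfies*
$$\Pr\big\{R_T\le C_\sigma\,\ell_T^{99}\,Q_T(\delta_T)\ \ \forall T\ge1\big\}\ge1-C\delta.$$

By Section 2.2, this recovers the rate $\mathcal O^*(\sqrt{T\gamma_T})$. By the definition of $Q_T$, no policy can improve on it at confidence $1-\delta_T$ by more than the displayed factor, for any kernel.

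If a target bound is supplied, the logarithmic loss in the failure probability disappears.

**Theorem 2** *Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing. Suppose some policy $\pi$ satisfies $\Pr\{R_T^\pi\le\psi(T)\ \forall T\ge1\}\ge1-\delta$. Then GP-BD with $b_j=2\psi(2^j)$ satisfies*
$$\Pr\big\{R_T\le C_\sigma\,\ell_T^{99}\,\psi(T)\ \ \forall T\ge1\big\}\ge1-C\delta.$$

Thus every true statement of the form (1), about any policy, transfers to GP-BD. The algorithm needs no knowledge of that policy.

The main difficulty is that stability concerns single queries, while a competitor may use long adaptive chains of them. We show that at a stable posterior, no affordable chain learns much about whether a typical candidate is nearly optimal. A successful competitor must then mostly play points that we already regard as good.

**Bounds for Almost Every $f$.** A competitor might do well on some functions and badly on others. The next result covers such competitors too.

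**Theorem 3** *Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing, and run GP-BD with $b_j=j\,\psi(2^j)$. For every policy $\pi$, almost every $f$ satisfies*
$$\Pr\{R_T^\pi=\mathcal O(\psi(T))\mid f\}>0\quad\Longrightarrow\quad\Pr\{R_T=\mathcal O(\ell_T^{100}\psi(T))\mid f\}=1.$$

The implied constants may be random. The competitor need not be consistent, and may simply guess the maximizer. As with superefficient estimators (Le Cam, 1953), the exceptional functions form a null set.

## 5. Bounding the Optimal Regret

### 5.1. Bounds by Simulation

The proof of Theorem 1 shows that the calibrated budgets satisfy
$$L_j^{-99}\,Q_{2^j}(C\delta)\ \le\ b_j\ \le\ 6\,Q_{2^j}\big(\delta/(200j^2)\big).$$
Like $\gamma_T$, they can be computed from the kernel without evaluating $f$. Unlike $\gamma_T$, they estimate the optimal regret under the prior from both sides.

### 5.2. A Kernel with Polylogarithmic Regret

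**Theorem 4** *Let $\sigma=1$. There is a kernel on $D=[0,3]$, with $k(x,x)\le1$ and with Lipschitz sample paths whose Lipschitz constant has Gaussian tails, for which the following hold with some $c>0$.*

1. *For every $\delta$, some policy has $\Pr\{R_T^\pi\le(2/\delta)^C\log_2^{11}(2T)\ \forall T\}\ge1-\delta$.*
2. *GP-UCB, with the confidence schedule of Srinivas et al. (2010) and $\delta\le1/8$, has $\Pr\{R_T^{\rm UCB}\ge c\sqrt T\}\ge1/4$ for all large $T$.*
3. *Every policy has $\mathbb E R_T^\pi\ge cT^{1/6}$ for all large $T$.*

For this kernel, Theorem 1 gives polylogarithmic regret with high probability, and Theorem 3 gives it almost surely. Part 2 shows that GP-UCB does not share these guarantees. Part 3 shows that even the optimal expected regret is polynomially larger.

## 6. Conclusions

Under a GP prior, the information gain bound can be replaced by the optimal high-probability bound for the given kernel, up to polylogarithmic factors. The algorithm compares the gain of one query with its cost, and its guarantee extends to almost every sample path. Our exponents are far too large for practical use. We do not know how small they can be made.

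## A. Two Gaussian Inequalities

In Appendices A and B we fix a phase $j$ and drop its index. Put $n=2^j$, $N=|D_j|$ and $\eta=e^{-L}$, so that $b=n\varepsilon$ and $\varepsilon\ge1/n$. We take $C_0$ large enough that $L\ge1+\sigma^{-2}$, that $L\ge100\log(nN/\delta)$, and that $L$ exceeds the numerical constants needed below.

Probabilities refer to a posterior. On $D_j$ we write it as
$$f(x)=\mu(x)+\langle\phi_x,\theta\rangle,\qquad\theta\sim N(0,I),\quad\|\phi_x\|\le1.$$
Then $s(x,x')=\|\phi_x-\phi_{x'}\|\le2$. We write $\|v\|_B^2=v^\top Bv$.

### A.1. Resampling an Adaptive Experiment

An *experiment* makes a bounded number of adaptively chosen noisy queries $x_t\in D_j$, and may stop adaptively. Let $\mathcal T$ be its transcript, including its internal randomness. Given $\mathcal T$, we have $\theta\sim N(\hat\theta,\Sigma)$ with $\Sigma=(I+\sigma^{-2}\sum_t\phi_{x_t}\phi_{x_t}^\top)^{-1}$. Set
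$$B=I-\Sigma,\qquad Z=\theta-\hat\theta,\qquad\theta'=Z+B^{1/2}\zeta,$$
where $\zeta$ is an independent standard Gaussian vector. Then $\theta'\sim N(0,I)$ is independent of $\mathcal T$. Moreover,
$$\bar B:=\mathbb EB\preceq\sigma^{-2}\,\mathbb E\sum_t\phi_{x_t}\phi_{x_t}^\top.\tag{2}$$

**Lemma 1** *For every Lipschitz function $h$ and integer $K\ge1$,*
$$\mathbb E|h(\theta)-h(\theta')|\le6K\,\mathbb E\|\nabla h(\theta)\|_{\bar B}+10K^{-1/2}\,\mathbb E\|\nabla h(\theta)\|.$$

**Proof** First let $h$ be any square-integrable function. Let $h=\sum_kh_k$ be its Hermite decomposition by degree, and put $\Pi h=\mathbb E[h(\theta')\mid Z,\mathcal T]$.

Condition on $\mathcal T$. If $P$ is a polynomial of degree below $k$, then $\mathbb E[P(Z)\mid\theta',\mathcal T]$ is a polynomial in $\theta'$ of degree below $k$. Hence $\Pi h_k$ is orthogonal to $P(Z)$. Both $h_k(Z+\hat\theta)$ and $\Pi h_k$ are polynomials in $Z$ with the same degree-$k$ part as $h_k$. Their difference has lower degree, so it is orthogonal to $\Pi h_k$. Removing the conditioning gives
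$$\|h_k(\theta)-\Pi h_k\|_2^2=\|h_k\|_2^2-\|\Pi h_k\|_2^2=\|h_k(\theta')-\Pi h_k\|_2^2=:\nu_k.$$
Thus $\|h_k(\theta)-h_k(\theta')\|_2\le2\sqrt{\nu_k}$.

The same observation shows that the $\Pi h_k$ are mutually orthogonal. With $\theta''=Z+B^{1/2}\zeta'$ for an independent copy $\zeta'$, we obtain
$$\sum_k\nu_k=\|h\|_2^2-\|\Pi h\|_2^2=\tfrac12\mathbb E(h(\theta')-h(\theta''))^2.$$

Next let $\alpha=\sqrt{2/K}$ and $\theta^\alpha=\theta\cos\alpha+\zeta\sin\alpha$. Since $\cos^k\alpha\le e^{-1}$ for $k>K$,
$$\mathbb E(h(\theta)-h(\theta^\alpha))^2=2\sum_k(1-\cos^k\alpha)\|h_k\|_2^2\ge\sum_{k>K}\|h_k\|_2^2.$$
Split $h$ at degree $K$, and apply the triangle and Cauchy–Schwarz inequalities:
$$\mathbb E(h(\theta)-h(\theta'))^2\le4K\,\mathbb E(h(\theta')-h(\theta''))^2+8\,\mathbb E(h(\theta)-h(\theta^\alpha))^2.$$
Applying this to $\mathbf 1\{h>u\}$ and integrating over $u$ gives the same inequality with absolute values in place of squares.

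For Lipschitz $h$ we finish with the rotation argument of Maurey and Pisier (Pisier, 1986). Join $\theta'$ to $\theta''$ by the path $Z+B^{1/2}(\zeta\cos a+\zeta'\sin a)$, $0\le a\le\pi/2$. Given $\mathcal T$, each point of the path is standard Gaussian, and its velocity is an independent $N(0,B)$ vector. Hence
$$\mathbb E|h(\theta')-h(\theta'')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla h(\theta')\|_B\le\sqrt{\pi/2}\;\mathbb E\|\nabla h(\theta)\|_{\bar B},$$
by Jensen's inequality and the independence of $\theta'$ and $B$. In the same way, $\mathbb E|h(\theta)-h(\theta^\alpha)|\le\alpha\sqrt{2/\pi}\,\mathbb E\|\nabla h(\theta)\|$. ∎

### A.2. Anti-Concentration

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

**Lemma 2** *Let $X$ be the maximum of at most $N$ jointly Gaussian variables $X_i$ with unit variances, and let $I$ be the first maximizing index. Then $X$ has a density*
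$$\varrho(w)=\sum_i\Pr\{I=i\mid X_i=w\}\,\varphi(w-\mathbb EX_i)\le2L\Pr\{X>w\}+\eta.$$

**Proof** Write $X_l=\rho_{il}X_i+W_l$, where $W$ is independent of $X_i$ and $\rho_{il}\le1$. For fixed $W$, the event $\{I=i\}$ is increasing in $X_i$. Thus $\kappa_i(w)=\Pr\{I=i\mid X_i=w\}$ is nondecreasing, and
$$\Pr\{X>w\}\ge\sum_i\kappa_i(w)\,\bar\Phi(w-\mathbb EX_i).$$
Now use $\varphi(y)\le2L\bar\Phi(y)$ for $y\le L$, and $\varphi(y)\le\eta/N$ for $y>L$. ∎

## B. Analysis of One Phase

### B.1. Exploration Is Short

**Lemma 3** *With probability at least $1-\eta$, the exploration queries have total cost at most $10L^{73}b$, and exploration ends at a stable posterior.*

**Proof** Let $\mathbb E_t$ denote expectation given the first $t$ rounds. A query at $x$ gives
$$s_{t+1}(x',z)^2=s_t(x',z)^2-\frac{(k_t(x,x')-k_t(x,z))^2}{\sigma^2+k_t(x,x)},$$
whatever value is observed. Since $\sqrt{s^2-y}\le s-y/(2s)$, the expected next value of $V_{z,\tau}$ is at most $V_{z,\tau}-J_{z,\tau}(x)/2$. Therefore $(\eta+V_{z,\tau})\exp(\frac12\sum g_{z,\tau})$ is a supermartingale, where the sum runs over the exploration queries so far.

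Let $\Gamma_{z,\tau}$ be the sum of $g_{z,\tau}$ over the exploration queries after time $t$. As $V_{z,\tau}\le2n$, we get $\mathbb E_te^{\Gamma_{z,\tau}/2}\le1+2n/\eta$. Jensen's inequality yields
$$\mathbb E_t\max_{z,\tau}\Gamma_{z,\tau}\le2\log\big(NL(1+2n/\eta)\big)\le3L.$$
At each time, $p$ is the conditional law of $x^*$. The expected total gain after time $t$ is therefore $\mathbb E_t\sum_\tau\Gamma_{x^*,\tau}\le3L^2$.

So from any stopping time, the remaining gain exceeds $9L^2$ with probability at most $1/3$. A single gain is at most $L$. Iterating $L$ times shows that the total gain is at most $10L^3$, except with probability $3^{-L}\le\eta$.

Every exploration query has $c(x)<L^{70}b\,G(x)$, which gives the cost bound. Since $c\ge\varepsilon$, there are then at most $10L^{73}n$ such queries, and exploration ends before the phase does. ∎

### B.2. Stable Posteriors

Call an experiment *affordable* if $\sum_tc(x_t)\le2L^{20}b$ always holds, with $c$ frozen at the starting posterior. Define
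$$h_{z,\tau}(\theta)=\min\{1,\ (\Delta(z)-\tau)_+/\tau\}.$$
This is $0$ when $\Delta(z)\le\tau$ and $1$ when $\Delta(z)\ge2\tau$.

**Lemma 4** *At a stable posterior, every affordable experiment satisfies $\sum_zp(z)e_z\le L^{-6}$, where*
$$e_z=\max_{\tau\in\Lambda}\frac{\mathbb E|h_{z,\tau}(\theta)-h_{z,\tau}(\theta')|}{\mathbb Eh_{z,\tau}+\eta}.$$

**Proof** Fix $z,\tau$ and write $h=h_{z,\tau}$, $V=V_{z,\tau}$. Almost everywhere,
$$\nabla h=\tau^{-1}(\phi_{x^*}-\phi_z)\,\mathbf 1\{\tau<\Delta(z)\le2\tau\},$$
so $\mathbb E\|\nabla h\|=V$. Put $Y_x=f(x)-f(z)$ and $s_x=s(x,z)$. Then
$$\tau V=\int_\tau^{2\tau}\sum_{x:s_x>0}\Pr\{x^*=x\mid Y_x=u\}\,\varphi\Big(\frac{u-\mathbb EY_x}{s_x}\Big)du.$$
Apply Lemma 2 to $X_x=(Y_x-u)/s_x$. When $Y_x=u$, the event $x^*=x$ implies $I=x$. The integrand is thus at most $\varrho(0)\le2L\Pr\{\Delta(z)>u\}+\eta$. It follows that
$$\eta+V\le2L(\mathbb Eh+\eta).$$

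Let $a_z=(1+\sigma^{-2})\,\mathbb E\sum_t\sum_\tau g_{z,\tau}(x_t)$, with $g$ frozen at the starting posterior. By (2) and Cauchy–Schwarz,
$$\mathbb E\|\nabla h\|_{\bar B}\le\Big(V\,\mathbb E\frac{\|\nabla h\|_{\bar B}^2}{\|\nabla h\|}\Big)^{1/2}\le(\eta+V)\sqrt{a_z}.$$
Lemma 1 with $K=L^{15}$ gives $e_z\le2L(6L^{15}\sqrt{a_z}+10L^{-15/2})$. Stability and affordability give $\sum_zp(z)a_z\le L\cdot2L^{20}\cdot L^{-70}\le L^{-46}$. By Jensen's inequality, the average of $e_z$ is at most $12L^{-7}+20L^{-13/2}\le L^{-6}$. ∎

We next compare the quantiles $m$ with the true gaps. Let $\mathcal C$ be the event that every difference $f(x)-f(x')$ on $D_j$ lies within $L\,s(x,x')$ of its mean. Then $\Pr(\mathcal C^c)\le N^2e^{-L^2/2}\le\eta^2$.

**Lemma 5** *The following hold at any posterior.*

*(a) On $\mathcal C$, we have $|f(x)-f(x')|\le3L\max\{m(x),m(x')\}$ for all $x,x'$.*

*(b) Suppose $v>0$ and $\Pr\{\Delta(z)>v\}\le\alpha\le0.1$. Outside the union of $\{\Delta(z)>v\}$ and an event of probability at most $3L^{-2}\alpha+2\eta$, we have $m(x)\le L^5(v+\Delta(x))$ for all $x$.*

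*(c) If $z\sim p$ is independent of $f$, then $\Delta(z)\le2L\,s(x^*,z)$ with probability at least $1-2\eta$.*

**Proof** (a) Let $w=\max\{m(x),m(x')\}$. The Gaussian variable $f(x)-f(x')$ lies in $[-w,w]$ with probability at least $1/2$. Its mean therefore lies in $[-w,w]$, and its standard deviation is at most $2w$.

(b) Use $Y_x,s_x$ as above. Since $\Delta(x)=\Delta(z)-Y_x$, the bound $\Delta(x)\le v-\mathbb EY_x+2s_x$ holds with probability above $7/8$. Hence $m(x)\le v-\mathbb EY_x+2s_x$. As $-Y_x\le\Delta(x)$, on $\mathcal C$ we get
$$m(x)\le v+\Delta(x)+(L+2)s_x.$$
Let $X=\max_{x:s_x>0}(Y_x-v)/s_x$. If $X\le-L^{-3}$, then $s_x\le L^3(v+\Delta(x))$ for all $x$, and the claim follows. If $X>0$, then $\Delta(z)>v$. By Lemma 2, the probability $y$ of the remaining case satisfies $y\le L^{-3}(2L(y+\alpha)+\eta)$. Thus $y\le3L^{-2}\alpha+\eta$.

(c) Realize $z$ as the maximizer of an independent copy $\tilde f$. Then $\Delta(z)\le(f-\tilde f)(x^*)-(f-\tilde f)(z)$. Use $\mathcal C$ for both copies. ∎

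### B.3. Comparison with a Competitor

Throughout this subsection the posterior is stable. A competitor makes adaptive queries $x_1,\dots,x_n\in D_j$ with fresh noise. Let $S$ be an event on which $\sum_{t\le n}\Delta(x_t)\le b$, and assume
$$q:=\Pr(S^c)\le0.01.$$

We use the following *truncation* twice. Suppose that some point has gap above $v$ with probability at most $0.1$, and that $n'\le n$ satisfies $n'v\le4L^5b$. By Lemma 5(b), the event
$$\mathcal G=\Big\{\sum_{t\le n'}m(x_t)\le L^{11}b\Big\}$$
has probability at least $0.8$. Follow the competitor for $n'$ rounds, but stop before any query that would violate this inequality. This experiment is affordable, and its transcript determines whether $\mathcal G$ occurs.

**Lemma 6** *The set $\mathcal Z=\{z:\Pr\{\Delta(z)>2L^5\varepsilon\}\le0.1\}$ satisfies $p(\mathcal Z)\ge0.4$.*

**Proof** Let $u$ be the $0.95$-quantile of $s(x,z)$ for independent $x,z\sim p$. By Lemma 5(c), the $p$-average of $\Pr\{\Delta(z)>2Lu\}$ is at most $0.06$. This probability is therefore at most $0.1$ on a set of $p$-measure at least $0.4$. It suffices to prove that $u\le L^4\varepsilon$.

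Suppose $u>L^4\varepsilon$, and put $n'=\lceil L^4b/u\rceil$. Then $n'\le n$, and $n'\le2L^4b/u$ because $u\le2$. Apply the truncation with $v=2Lu$. On $\mathcal G$, let $\bar f$ and $\bar\phi$ be the averages of $f(x_t)$ and $\phi_{x_t}$ over $t\le n'$.

Let $f'$ correspond to $\theta'$, let $x'$ be its maximizer, and draw $z\sim p$ independently. Put
$$M=f(x^*)-f(z),\qquad M'=f'(x')-f'(z),\qquad W_x=f'(x)-f'(z)+f(z)-\bar f.$$
Then $x'$ maximizes $W_x$. On $S\cap\mathcal G$,
$$|M'-M-W_{x'}|=f(x^*)-\bar f\le b/n'\le uL^{-4}.\tag{3}$$

Condition on a transcript in $\mathcal G$. Given also $z$, the $W_x$ are jointly Gaussian, with variances
$$w(x,z)^2=\|\phi_x-\bar\phi\|_\Sigma^2+\|\phi_x-\phi_z\|_B^2\le8.$$
The triangle inequality and $\Sigma+B=I$ give $\max\{w(x,z),w(z,x)\}\ge s(x,z)/2$. The pair $(x',z)$ has conditional law $p\otimes p$. By symmetry, with conditional probability at least $0.025$,
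$$s:=s(x',z)\ge u\quad\text{and}\quad w(x',z)\ge s/2.$$

There are at most $L$ numbers $\lambda=2^iu/2\le3$ with $i\ge0$. If $\lambda\le w(x',z)<2\lambda$ and $|W_{x'}|\le L^{-3}w(x',z)$, then
$$\Big|\max_{x:\,w(x,z)\ge\lambda}W_x/w(x,z)\Big|\le2L^{-3}.$$
By Lemma 2, this has probability at most $12L^{-2}$ for each $\lambda$, and at most $0.005$ in total. So with conditional probability at least $0.02$, we have $s\ge u$ and $|W_{x'}|\ge s/(2L^3)$.

Now remove the conditioning, and use (3) and Lemma 5(c). With probability at least $0.8\cdot0.02-q-2\eta\ge0.005$,
$$s\ge u,\qquad|M-M'|\ge s/(3L^3),\qquad M'\le2Ls.$$
On this event, the interval between $M$ and $M'$ contains a subinterval of $[\varepsilon,3Ls]$ of length $s/(4L^3)$, because $\varepsilon<sL^{-4}$. As a function of the gap $y$, the sum $\sum_\tau h_{z,\tau}$ is nondecreasing, with slope at least $1/y$ on $[\varepsilon,2^L\varepsilon]$. Also $3Ls\le6L\le2^L\varepsilon$. Hence
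$$\sum_\tau|h_{z,\tau}(\theta)-h_{z,\tau}(\theta')|\ge1/(12L^4).$$
The expectation of the left side is thus at least $L^{-4}/2400$. Lemma 4 bounds it by $2L^{-5}$, a contradiction. ∎

The next lemma reduces the error probability from $0.1$ to the order of the competitor's own.

**Lemma 7** *Every $z$ with $m(z)\le2L^5\varepsilon$ satisfies $\Pr\{\Delta(z)>L^{14}\varepsilon\}\le2q+3\eta$. This includes every point of $\mathcal Z$ and every minimizer of $m$.*

**Proof** The last assertion holds because $\mathcal Z$ is nonempty and $m\le2L^5\varepsilon$ on $\mathcal Z$.

Apply the truncation with $n'=n$ and $v=2L^5\varepsilon$. By Lemmas 4 and 6, some $z_0\in\mathcal Z$ has $e_{z_0}\le3L^{-6}$. On $\mathcal G\cap S\cap\mathcal C$, Lemma 5(a) gives
$$\Delta(z_0)\le\frac1n\sum_{t\le n}\big[\Delta(x_t)+3L(m(x_t)+v)\big]\le L^{13}\varepsilon.$$
Take $\tau\in\Lambda\cap[L^{13}\varepsilon,2L^{13}\varepsilon)$ and $h=h_{z_0,\tau}$. Then $h(\theta)$ vanishes on that event. Since $\theta'$ is independent of $\mathcal G$,
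$$q+\eta\ge\mathbb E[h(\theta);\mathcal G]\ge0.8\,\mathbb Eh-3L^{-6}(\mathbb Eh+\eta).$$
Therefore $\Pr\{\Delta(z_0)>4L^{13}\varepsilon\}\le\mathbb Eh\le2q+2\eta$. Finally, $\Delta(z)\le\Delta(z_0)+3Lv$ on $\mathcal C$, again by Lemma 5(a). ∎

We say that the competitor *strays* if $\sum_{t\le n}m(x_t)>L^{20}b$. A competitor that strays will usually fail.

**Lemma 8** *Suppose that an affordable initial segment of the competitor's run determines an event $\mathcal N$, and that the competitor strays on $\mathcal N$. Then*
$$\Pr(\mathcal N\cap S)\le0.03\Pr(\mathcal N)+7L^{-2}q+3\eta.$$

**Proof** For this experiment, choose $z\in\mathcal Z$ with $e_z\le3L^{-6}$. Take $\tau\in\Lambda\cap[L^{14}\varepsilon,2L^{14}\varepsilon)$ and $h=h_{z,\tau}$. By Lemma 7, $\mathbb Eh\le\alpha:=2q+3\eta\le0.03$.

On $\mathcal N\cap S$, the conclusion of Lemma 5(b) with $v=2\tau$ fails, since $L^5(2n\tau+b)\le L^{20}b$. Hence
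$$\Pr(\mathcal N\cap S)\le\mathbb E[h(\theta);\mathcal N]+3L^{-2}\alpha+2\eta.$$
As $\theta'$ is independent of $\mathcal N$, the first term is at most $\alpha\Pr(\mathcal N)+3L^{-6}(\alpha+\eta)$. ∎

## C. Proofs of the Regret Bounds

Probabilities are now taken under the prior. Competitors are run on the same $f$ as GP-BD, with independent noise and randomization. Let $\eta_j=e^{-L_j}\le(\delta2^{-j})^{100}$. Fix $J\ge1$ and an event $A$ determined by the history of GP-BD before phase $J$. Let $\mathcal U_J$ be the event that some phase $j\ge J$ is unsound.

### C.1. From Soundness to Regret

Call phase $j$ *costly* if its regret exceeds $L_j^{98}b_j$.

**Lemma 9** $\Pr(A\cap\{\text{some phase }j>J\text{ is costly}\})\le11\Pr(A\cap\mathcal U_J)+C\delta2^{-J}$.

**Proof** Let $\mathcal U=\mathcal U_J\cup\{\omega_j>2^{-j}\text{ for some }j\ge J\}$. The added event has probability at most $\delta2^{-J}$. Outside $\mathcal U$, the regret of a query at $z_j$ is at most $2L_j^{22}\varepsilon_j$ for all $j\ge J$.

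By Doob's maximal inequality, we may discard a part of $A$ of probability at most $11\Pr(A\cap\mathcal U)$, and assume that $\mathcal U$ does not occur and has posterior probability at most $0.1$ from phase $J$ on. We also assume, for every $j\ge J$, that the conclusion of Lemma 3 holds, that $\max_{D_j}|f|\le L_j$, and that $\mathcal C$ holds at each posterior of the phase. This discards at most $3\sum_{j\ge J}\eta_j$ more.

Fix $j>J$ and drop its index. Since $\varepsilon_{j-1}\le2\varepsilon$, both the regret of $z_{j-1}$ and the current quantile $m(z_{j-1})$ are at most $4L^{22}\varepsilon$. Apply Lemma 5(a) to the pair $x,z_{j-1}$, both at the current posterior and at the one defining $m^{(j-1)}$. The regret of an exploration query $x$ is then at most
$$4L^{22}\varepsilon+3L\big(c(x)+4L^{22}\varepsilon\big)\le L^{24}c(x).$$
Thus exploration contributes at most $10L^{97}b$. Exploitation contributes at most $2L^{96}b$, and the query $d_j$ at most $3L$. The sum is at most $L^{98}b$. ∎

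Phase 1 has regret at most $2L_1^{74}\cdot3L_1$, except with probability $C\delta$. A round $T$ in phase $j\ge2$ has $T\ge2^j$, so $j\le L_j\le C_\sigma\ell_T$. Taking $J=1$ and $A$ the whole space, we conclude that with probability at least $1-11\Pr(\mathcal U_1)-C\delta$,
$$R_T\le L_1^{76}\ \text{ in phase }1,\qquad R_T\le L_j^{99}b_j\ \text{ in each phase }j\ge2.\tag{4}$$

### C.2. Proof of Theorem 1

We first move competitors onto the discretization. Given $\pi$, query $[x_t]_{i(t)}$ in place of $x_t$, and report the observation to $\pi$. Given $f$, the two runs can be coupled so that all observations agree, except with probability at most $\sum_t\omega_{i(t)}/\sigma$. When they agree, the regrets differ by at most $\sum_t\omega_{i(t)}$.

Fix $j$ and let $Q=Q_{2^j}(\delta/(200j^2))$. Take a policy whose regret over $2^j$ rounds exceeds $2Q$ with probability at most $\delta/(200j^2)$, and discretize it with $i(t)=j$. Let $S$ be the event that the discretized policy has regret at most $3Q$. By Assumption 1,
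$$\Pr(S^c)\le\delta/(200j^2)+2^{j+1}e^{-10j}\delta.$$

Suppose phase $j$ uses a budget of at least $3Q$. Let $q$ be the posterior probability of $S^c$ when exploration ends. If that posterior is stable, the phase is unsound with conditional probability at most $100q+3\eta_j$. This follows from Lemma 7 when $q\le0.01$, and is trivial otherwise. By Lemma 3, the phase is unsound with probability at most
$$100\Pr(S^c)+4\eta_j\le0.6\,\delta/j^2.$$

The calibrated budget therefore satisfies $b_j\le\max\{b_{j-1},6Q\}$. Since $Q$ is nondecreasing in $j$, induction gives $b_j\le6Q$. In particular, $b_j\le6Q_T(\delta_T)$ whenever $T\ge2^j$. Calibration also gives $\Pr(\mathcal U_1)\le2\delta$. Now (4) proves the theorem and the inequalities of Section 5.1. ∎

### C.3. Proof of Theorem 2

A *grid policy* makes its first $2^j$ queries in $D_j$, for every $j$. The next lemma avoids a union bound over phases by considering only the first phase in which the competitor strays.

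**Lemma 10** *Let $\pi$ be a grid policy and $S=\{R^\pi_{2^j}\le b_j\ \forall j\ge J\}$. Then*
$$\Pr(A\cap\mathcal U_J)\le102\Pr(A\cap S^c)+C\delta2^{-J}.$$

**Proof** Let $\mathcal F_j$ be the history of GP-BD at the end of exploration in phase $j$, and let $q_j=\Pr(S^c\mid\mathcal F_j)$. Write $x_t$ for the queries of $\pi$. It strays in phase $j$ if $\sum_{t\le2^j}m^{(j)}(x_t)>L_j^{20}b_j$. Let $\mathcal N_j$ be the event that $j$ is the first phase from $J$ on in which this happens.

Given $\mathcal F_j$, follow $\pi$ for $2^j$ rounds, stopping before a query that would take the total cost above $2L_j^{20}b_j$. The transcript includes that proposed query. We claim that this affordable experiment determines $\mathcal N_j$.

This is clear if it does not stop early. If it does, then $\pi$ strays in phase $j$, because $c\le\varepsilon_j+m^{(j)}$. That settles $j=J$. For $j>J$ there are two cases.

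- If the proposed query is among the first $2^{j-1}$, then $\pi$ also strays in phase $j-1$, because $c\le\varepsilon_j+m^{(j-1)}$. So $\mathcal N_j$ does not occur.
- Otherwise the first $2^{j-1}$ queries are known, and they determine whether $\pi$ strayed earlier.

Let $A_j\in\mathcal F_j$ be the part of $A$ on which exploration in phase $j$ ends at a stable posterior with $q_j\le0.01$. Put $\mathcal N=\bigcup_{j\ge J}(\mathcal N_j\cap A_j)$, a disjoint union, and $y=\Pr(A\cap S^c)$. Integrating Lemma 8 over $A_j$ and summing gives
$$\Pr(\mathcal N\cap S)\le0.03\Pr(\mathcal N)+7y\sum_jL_j^{-2}+3\sum_{j\ge J}\eta_j.$$
We have $\Pr(\mathcal N)\le\Pr(\mathcal N\cap S)+y$ and $7\sum_jL_j^{-2}\le0.9$. Hence $\Pr(\mathcal N\cap S)\le y+4\sum_{j\ge J}\eta_j$.

Doob's inequality gives $\Pr(A\cap\{\sup_{j\ge J}q_j>0.01\})\le100y$. Using also Lemma 3, we may discard a part of $A$ of probability at most $102y+C\delta2^{-J}$, and assume that $S$ holds, that $\pi$ strays in no phase $j\ge J$, and that $\mathcal C$ holds at each $\mathcal F_j$ with $j\ge J$. Since $z_j$ minimizes $m^{(j)}$, Lemma 5(a) then gives
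$$\Delta(z_j)\le2^{-j}\sum_{t\le2^j}\big[\Delta(x_t)+3L_jm^{(j)}(x_t)\big]\le(1+3L_j^{21})\varepsilon_j.$$
Every phase $j\ge J$ is therefore sound. ∎

To prove Theorem 2, discretize the given policy with $i(t)=\max\{1,\lceil\log_2t\rceil\}$. This yields a grid policy. Assumption 1 gives $\mathbb E\sum_t\omega_{i(t)}\le\min\{1,\sigma\}\delta$. With probability at least $1-3\delta$, its regret is therefore at most $\psi(T)+1\le2\psi(T)$ for all $T$. Lemma 10 gives $\Pr(\mathcal U_1)\le C\delta$, and (4) completes the proof. ∎

### C.4. Proof of Theorem 3

For any competitor, let $E$ be the event that its regret is $\mathcal O(\psi(T))$. Bounded changes in regret do not affect $E$. Call $f$ *favorable* if $\Pr(E\mid f)>0$ for the given policy $\pi$. Put $\epsilon=10^{-4}$.

We first improve the competitor. For a finite history $H$, let $\pi_H$ replay the queries of $H$, ignore their outcomes, and then continue as $\pi$ would after $H$. Let $P(f,H)$ be its probability of $E$ given $f$. If $H_t$ is the history of $\pi$, Lévy's zero–one law gives $P(f,H_t)\to\mathbf 1_E$ almost surely given $f$. So for favorable $f$ and all large $t$, the event $P(f,H_t)>1-\epsilon$ has positive probability.

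Because the noise is Gaussian, the law of $H_t$ given $f$ is equivalent to its law under the zero function. Draw countably many independent histories of each length from the latter law. By Fubini's theorem, we can fix a realization with the following property: for almost every favorable $f$, it contains arbitrarily long histories $H$ with $P(f,H)>1-\epsilon$.

Discretize each $\pi_H$ as in Section C.3. If $H$ has length $t_0$, this lowers the probability of $E$ by at most $\sum_{t>t_0}\omega_{i(t)}/\sigma$, which tends to zero almost surely as $t_0\to\infty$. We obtain countably many grid policies such that almost every favorable $f$ has $\Pr(E\mid f)>1-2\epsilon$ for one of them.

Fix one of these policies. Let $\mathcal B$ be the event that $\Pr(E\mid f)>1-2\epsilon$ and infinitely many phases of GP-BD are costly. By the law of large numbers, the observations at the points $d_j$ determine $f$ on $\bigcup_jD_j$, and hence on $D$. So $\mathcal B$ is determined, up to a null set, by the full history of GP-BD. There are therefore events $A_J$, determined before phase $J$, with $\Pr(A_J\triangle\mathcal B)\to0$.

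Let $S_J$ be the event of Lemma 10 for this policy. The $S_J$ increase, and their union contains $E$ because $b_j=j\psi(2^j)$. Lemmas 9 and 10 give
$$\Pr(A_J\cap\mathcal B)\le1122\Pr(A_J\cap S_J^c)+C\delta2^{-J}.$$
Let $J\to\infty$. Since the two runs are independent given $f$,
$$\Pr(\mathcal B)\le1122\Pr(\mathcal B\cap E^c)\le2244\,\epsilon\Pr(\mathcal B).$$
Thus $\Pr(\mathcal B)=0$. For almost every favorable $f$, only finitely many phases are costly, almost surely. Summing $L_j^{98}\,j\psi(2^j)$ over the phases begun by time $T$ gives the result. ∎

## D. Proof of Theorem 4

For $i\ge1$, let $\chi_i:[0,3]\to[-1,1]$ be a $2\cdot3^i$-Lipschitz function that vanishes on $[2,3]$ and equals the $i$-th ternary digit minus one on the Cantor set. Let $\lambda_i$ be the symmetric tent of height one on $I_i=[2+\frac1{i+1},2+\frac1i]$. With independent standard normal $\xi_i$, define
$$f=\sum_i\xi_i\big(4^{-i}\chi_i+a\,i^{-3}\lambda_i\big).$$
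We fix $a\in(0,1)$ so small that the event
$$\mathcal D=\big\{|\xi_1|\ge0.02,\ \ a\sup_ii^{-3}|\xi_i|\le10^{-3}\big\}$$
has probability at least $0.98$.

The variance of $f(x)$ is at most one. The Lipschitz constant of $f$ is at most $2\sum_i(3/4)^i|\xi_i|+4\sup_i|\xi_i|/i$, which has Gaussian tails. The maximum of $f$ over $[0,2]$ is $Y_0=\sum_i4^{-i}|\xi_i|$, and its value at the peak of $\lambda_i$ is $Y_i=ai^{-3}\xi_i$. On $\mathcal D$, every query in $[2,3]$ has regret at least $0.004$.

**Part 1.** Put $i_0=\lceil50/\delta\rceil$. Except with probability $2\delta/25$, we have $Y_0\ge\delta/100$ and $Y_i\le\delta/200$ for all $i>i_0$. The pairwise differences of $Y_0,\dots,Y_{i_0}$ have densities bounded by $Ci_0^3$. So, except with probability $\delta/25$, they all exceed $\delta/(Ci_0^5)$ in absolute value. Estimating the first $Ci_0$ coefficients by $(2/\delta)^C$ queries at the peaks therefore identifies the largest $Y_i$, $i\ge0$, with error probability at most $\delta/4$.

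If a peak is selected, play it forever. Otherwise proceed in stages $i=1,2,\dots$. In stage $i$, query the $i$-th peak $\lceil i^{10}/(a\delta)^2\rceil$ times to estimate the sign of $\xi_i$. Then play, for $2^i$ rounds, a Cantor point whose first $i$ digits match the estimated signs.

The estimate of $\xi_i$ has noise of standard deviation at most $\delta/i^2$. Its sign is thus wrong with prior probability at most $\delta/(\pi i^2)$, and these probabilities sum to less than $0.53\delta$. By time $T$, at most $\log_2(2T)$ stages have begun. If no error occurs, then for every $T$ the regret is at most
$$(2/\delta)^C\log_2^{11}(2T)\Big(\|f\|_\infty+\sum_i2^{-i}|\xi_i|\Big).$$
Markov's inequality for the last factor proves part 1.

**A testing argument.** Let $T$ be large, and let $i$ be the least integer with $T16^{-i}\le10^{-3}$. Choose $w\le2$ and $K$ with $w^2(10^{-3}+Ki^{-6})\le10^{-2}$. Condition on $|\xi_i|$, taken to be at most $w$, and on all other coefficients. This determines whether $\mathcal D$ occurs.

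Run any policy for $T$ rounds, stopping it before it makes more than $K$ queries in $I_i$. Between the two signs of $\xi_i$, the stopped transcripts have Kullback–Leibler divergence at most $2w^2(T16^{-i}+Ki^{-6})\le0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. So with conditional probability at least $0.45$, either the policy makes more than $K$ queries in $I_i$, or $\xi_i\sum_{t\le T}\chi_i(x_t)\le0$.

On $\mathcal D$, each query $x$ has regret at least $4^{-i}(|\xi_i|-\chi_i(x)\xi_i)$. The two alternatives therefore imply, respectively,
$$R_T^\pi\ge0.004K\qquad\text{or}\qquad R_T^\pi\ge T4^{-i}|\xi_i|\ge c\sqrt T\,|\xi_i|.\tag{5}$$

**Part 2.** Lemma 5.8 of Srinivas et al. (2010) uses only the tail bound on the Lipschitz constant. It states that, with probability at least $1-\delta$, the regret of GP-UCB in every round $t$ is at most $2\sqrt{\beta_t\,k_{t-1}(x_t,x_t)}+t^{-2}$, where $\beta_t=\mathcal O(\log 2t)$.

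For $x_t\in I_i$ and $i<t\le T$, this bound is at most $2\beta_T^{1/2}i^{-3}+i^{-2}<0.004$. On that event and $\mathcal D$, GP-UCB therefore makes at most $i$ queries in $I_i$. Take $w=2$ and $K=i$. The event $\mathcal D\cap\{0.02\le|\xi_i|\le2\}$ has probability at least $0.9$. So with probability at least $0.9\cdot0.45-\delta\ge1/4$, the second alternative in (5) holds with $|\xi_i|\ge0.02$.

**Part 3.** Take $w=T^{-1/6}$ and $K=T^{1/3}$. The event $\mathcal D\cap\{w/2\le|\xi_i|\le w\}$ has probability at least $cT^{-1/6}$. On it, both alternatives in (5) give regret at least $cT^{1/3}$. Taking expectations proves the claim. ∎
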